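# Learning Menus of Two-Part Tariffs of Any Length in Nearly ETH-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A menu of two-part tariffs lets a buyer choose among several plans, each with an entry fee and a price per unit. We determine, up to logarithmic factors in the exponent and under standard complexity hypotheses, how long it takes to find a nearly optimal menu. We assume nonnegative fees and no supply constraint shared among buyers.

Let K be the number of units and let $d=\sqrt{(\log K)/\varepsilon}$. Given N arbitrary valuations and any length limit L, our algorithm finds a menu within a factor $1-\varepsilon$ of the best length-L menu in time $2^{O(d\log^3 d)}(NK)^{1+\alpha}$, for any fixed $\alpha>0$. This bound does not depend on L. Under Gap-ETH, time $2^{o(d)}\mathrm{poly}(N,K)$ is impossible. Under ETH, the known $(NK)^{O(L)}$ exact algorithm has the optimal order of exponent.

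We then consider a seller who sees only purchases, from buyers with values in $[0,1]$. An experiment fixed in advance learns an additively $\varepsilon$-optimal menu from $2^{O(\sqrt d\log^3 d)}$ buyers. Every experiment fixed in advance needs $2^{\Omega(\sqrt d)}$ buyers when $L\ge d$ and $\varepsilon^{-3}\le K\le 2^{1/\varepsilon}$.

## 1 Introduction

A *two-part tariff (TPT)* charges an entry fee f and a further p for each unit. Sellers of electricity, cloud computing and car sharing often post several TPTs and let each customer pick one. Designing such a menu is difficult because the plans compete with one another: a discount meant for light users may draw heavy users away from an expensive plan.

Balcan, Sandholm, and Vitercik [2018] showed that few sampled valuations suffice to identify a good menu. Balcan, Prasad, and Sandholm [2020] took up the matching computational problem. They optimize a length-L menu over N samples and K units in time $(NK)^{O(L)}$, and ask whether the exponential dependence on L can be reduced.

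We show that for exact optimization it cannot, assuming the Exponential Time Hypothesis (ETH). Once a loss of $\varepsilon$ is allowed, however, L drops out, and the difficulty is governed by
$$d=\sqrt{(\log K)/\varepsilon}.$$
This can be far below the length of any good menu. Already for $K=O(1/\varepsilon)$, a seller may need $\Omega(1/\varepsilon)$ tariffs. The gain comes from a locality property: whether a buyer spends more than a given amount is essentially decided by about d of the tariffs, and they are the same tariffs for all buyers.

### 1.1 Problem Formulation

A buyer has a valuation $v:\{0,\dots,K\}\to\mathbb R_{\ge0}$ with $v(0)=0$. A TPT $\tau=(f,p)$ has $f,p\ge0$, and we write $\tau(q)=f+pq$. We identify a menu with its price schedule: $P(0)=0$, and $P(q)=\min_\tau\tau(q)$ for $q\ge1$. The buyer purchases the largest quantity maximizing $v(q)-P(q)$. The menu $\lambda P$ has all fees multiplied by $\lambda$.

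For a distribution $\mathcal D$ over valuations, $\mathrm{Rev}(P)$ is the expected payment, and $\mathrm{OPT}_L$ is its supremum over menus of at most L tariffs. In the *sample problem*, $\mathcal D$ is uniform over N given valuations. This is the single-buyer problem of Balcan et al. [2020], with nonnegative fees. It also covers several buyers and markets when supply is unlimited, by pooling the buyers of each market. We do not treat a shared supply constraint.

Throughout, $K\ge2$, $0<\varepsilon\le1/2$, log is base two, and time counts arithmetic operations.

### 1.2 Summary of the Contributions

In Section 2 we give a deterministic $(1-\varepsilon)$-approximation for the sample problem that runs in time $2^{O(d\log^3d)}(NK)^{1+\alpha}$ and respects the length limit (Theorem 1). It makes no assumption on the shape of the valuations.

In Section 3 we show that the exponent is optimal up to the factor $\log^3d$ under Gap-ETH, and up to $d^{o(1)}$ under ETH (Theorem 2). This holds along every curve $\log K=\varepsilon^{-a+o(1)}$ with $0\le a<1$, so the square root is correct in both K and $\varepsilon$. The same construction shows that, under ETH, exact optimization is impossible in time $F(L)(NK)^{o(L)}$ for any function F (Theorem 3). For unrestricted nondecreasing price schedules, the corresponding exponent is $1/\varepsilon$ up to logarithmic factors, under Gap-ETH (Corollary 1).

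In Section 4 we replace valuation data by sales data. For experiments fixed in advance, the logarithm of the number of buyers needed is $\sqrt d=((\log K)/\varepsilon)^{1/4}$, up to a factor $\log^3d$. The lower bound assumes $L\ge d$ and $\varepsilon^{-3}\le K\le2^{1/\varepsilon}$ (Theorems 4 and 5).

### 1.3 Additional Related Research

Balcan, Seiler, and Sharma [2022] give output-sensitive versions of the exact algorithm. Balcan and Beyhaghi [2024] discretize TPT menus. For values at most H, they lose $2KL\beta$ additively and search $\min\{(H/\beta)^{2L},2^{H^2/\beta^2}\}$ menus. They also derive bandit algorithms from this discretization.

The closest approximation scheme is that of Chawla et al. [2022] for K totally ordered items. It uses dynamic programming across price scales, and its run time contains the factor $K^{\mathrm{poly}(1/\varepsilon)}$. They also prove strong NP-hardness. Their schedules need not be concave, so neither result applies directly to TPT menus.

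We borrow several ideas. Discounting a menu to protect revenue against small errors is usually attributed to Nisan; see Balcan et al. [2008] and Madarász and Prat [2017]. Summing revenue over increments follows Wilson's [1993] demand profile. The quadratic accuracy of tangent approximations is classical [Rote, 1992], and our views coarsen with distance like the histograms of Datar et al. [2002].

Chierichetti et al. [2024] used polynomials approximating AND to show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate a random utility model on n alternatives. Section 4 combines their idea with our locality property. For comparison, one posted price can be learned from $\tilde O(\varepsilon^{-3})$ purchase decisions [Paes Leme et al., 2023].

## 2 An Algorithm for Menus of Any Length

We first show that searching over short menus cannot give our bound.

**Proposition 1.** *For even K, there is a sample on which every menu of length $L\le K/8$ loses at least a $1/(192L)$ fraction of $\mathrm{OPT}_K$.*

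*Proof.* Let $\phi(q)=q(4K-q)$ and $v_t(q)=\phi(\min\{q,t\})$ for $t=1,\dots,K$. The schedule $\phi$ is a length-K menu. It extracts every buyer's full value, a total of at most $3K^3$.

Given P, let $U(t)$ be the maximum of $\phi-P$ on $\{0,\dots,t\}$, and let $q(t)$ be its largest maximizer. The loss on buyer t is
$$\phi(t)-\phi(q(t))+U(t)\ge2K(t-q(t))+U(t).$$
Call t a record if $q(t)=t$. Split $\{1,\dots,K/2\}$ into at most L intervals on which P is affine, and consider one with $\ell$ points and r records.

On this interval $\phi-P$ has second difference $-2$. Hence the records are consecutive, and U rises across them by at least $(r-2)_+^2$. This amount is lost on each of the $K/2$ buyers with $t>K/2$. The other points form at most two runs, and a run of n points loses at least $Kn^2$. Summing over the intervals, the loss is at least
$$\frac K2\sum\big[(r-2)_+^2+(\ell-r)^2\big]\ge\frac K4\sum(\ell-2)_+^2\ge\frac{K(K/2-2L)^2}{4L}\ge\frac{K^3}{64L}.\qquad\square$$

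### 2.1 Indexing a Menu by Expenditure

Let $\mathcal D$ have values in $[0,H]$, where $H\ge1$. Set
$$\eta=1/\lceil20/\varepsilon\rceil,\qquad\delta=\eta^2,\qquad t_j=(1+\delta)^j\quad(j\in\mathbb Z).$$
We call j a *slot* and think of $t_j$ as a budget. Define
$$I=\{i:\eta\le t_i\le H\},\qquad J=\{j:\eta^6\le t_j\le HK\eta^{-5}\}.$$
Let w be the least power of two with $(1+\delta)^w\ge2/\eta$. Then $(1+\delta)^{2w}\le\eta^{-5}$, so J contains every slot within distance $2w$ of I. A *grid tariff* has both fees equal to powers of $1+\delta$ in $[\delta^2/K,2H]$. There are $G=O(\delta^{-2}\log^2(HK/\eta))$ of them.

Assign a grid tariff $\tau_j=(f_j,p_j)$ to each $j\in J$, and let $q_j$ be the real number with $\tau_j(q_j)=t_j$. The assignment is a *ladder* if all adjacent slots satisfy
$$\tau_{j+1}(q_j)\ge t_j,\qquad\tau_j(q_{j+1})\ge t_{j+1}.\tag{1}$$
These inequalities give $q_j<q_{j+1}$ and $p_j\ge p_{j+1}$, with equal slopes only if $\tau_j=\tau_{j+1}$. So each tariff occupies an interval of slots.

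They also give $\tau_j\le\tau_{j+1}$ to the left of $q_j$, and the reverse to the right of $q_{j+1}$. Therefore the increasing concave function $\bar P=\min_{j\in J}\tau_j$ on $\mathbb R$ satisfies
$$\bar P(q_j)=t_j,\qquad\bar P=\min_{j\le k\le j'}\tau_k\ \text{ on }[q_j,q_{j'}].\tag{2}$$

**Lemma 1.** *For every menu P of length at most L, there is a ladder with at most L distinct tariffs whose menu $P'$ has $\mathrm{Rev}(P')\ge(1-6\eta)\mathrm{Rev}(P)-5\eta$. Moreover, if $a<j<b$ and $\tau_j\notin\{\tau_a,\tau_b\}$, then $\delta t_a/(2K)\le p_j\le t_b$.*

*Proof.* Discard tariffs with a fee above H, since nobody uses them. If none remain, any constant ladder works. Otherwise replace each $(f,p)$ by $(f',p')$, where $f'$ is $\max\{(1-\eta)f,\delta\}$ and $p'$ is $\max\{(1-\eta)p,\delta f'/K\}$, each rounded up to a power of $1+\delta$. For $1\le q\le K$,
$$(1-\eta)(f+pq)\le f'+p'q\le(1+\delta)^3\big((1-\eta)(f+pq)+\delta\big).$$
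Delete rounded tariffs that are not cheapest at any $q\in\{1,\dots,K\}$. Give slot j a remaining tariff that maximizes $(t_j-f')/p'$. This is a ladder.

A quantity whose rounded price lies in $(t_{j-1},t_j]$ costs at most $t_j$ under $\tau_j$. Hence
$$(1-\eta)P\le P'\le(1-\eta)P+5\delta(P+1).\tag{3}$$
Suppose a buyer takes q under P and $q'$ under $P'$. Adding her two optimality conditions gives the middle inequality in
$$\eta P(q')\ge P(q')-P'(q')\ge P(q)-P'(q)\ge\eta P(q)-5\delta(P(q)+1).$$
Thus $P'(q')\ge(1-\eta)P(q')\ge(1-6\eta)P(q)-5\eta$.

For the last claim, $\tau_j$ is cheapest at some $q\in\{1,\dots,K\}$. Since $p_a>p_j>p_b$, this q lies in $[q_a,q_b]$, so $t_a\le\tau_j(q)\le t_b$. Finally, $p_j\ge\delta f_j/K$ gives $p_j\le\tau_j(q)\le2Kp_j/\delta$. $\square$

### 2.2 Local Views of a Menu

A *view at slot i* assigns grid tariffs to a set $V\subseteq J\cap[i-2w,i+2w]$, subject to two conditions.

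- V contains i. Unless i is the first slot of J, V also contains $i-1$, and the tariffs at these two slots satisfy (1).
- If $i\in I$, then V contains a slot at most $i-w$ and a slot at least $i+w$. In addition, consecutive members $j,j'$ of V with $j'\ge j+2$ satisfy
$$(t_{j'}-t_j)\left(1-\frac{p_{j'}}{p_j}\right)\le\eta\min\{|t_j-t_i|,|t_{j'}-t_i|\}.\tag{4}$$

Both conditions can be checked from the view alone. The left side of (4) is a product, so neither factor has to be as small as $\eta$. This is the source of the square root.

Let $P_V$ be the menu formed by the tariffs of V. A buyer *passes* the view if she pays at least $(1-\eta)t_i$ when offered $(1-\eta)P_V$.

**Lemma 2.** *Let V be a view at $i\in I$ that is a restriction of a ladder with menu P.*

*(a) A buyer whose payment under P lies in $[t_i,t_i/\eta]$ passes V.*

*(b) A buyer who passes V pays at least $(1-\eta)^2t_i$ under $(1-\eta)^2P$.*

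*Proof.* Write $t=t_i$. Clearly $P_V\ge P$. We claim that
$$P_V(q)-P(q)\le\eta|P(q)-t|\quad\text{whenever }P(q)\le t/\eta.\tag{5}$$
This is trivial for $q=0$. Let a be the lowest slot of V. If $q\ge1$ and $P(q)\le t_a$, then
$$P_V(q)\le t_a\le\eta t/2\le\eta|P(q)-t|.$$
Otherwise $q\in[q_j,q_{j'}]$ for consecutive members $j,j'$ of V. If $j'=j+1$, then $P_V(q)=P(q)$ by (2). If not, the slopes of $\bar P$ on this interval lie in $[p_{j'},p_j]$, and so
$$\tau_{j'}(q)-P(q)\le t_{j'}-t_j-p_{j'}(q_{j'}-q_j)\le(t_{j'}-t_j)(1-p_{j'}/p_j).$$
Since $i\in V$, the budget t is not strictly between $t_j$ and $t_{j'}$. Thus (4) gives (5).

Call q *high* if $P(q)\ge t$, and *low* otherwise. By (5), using $P_V$ in place of P gives the same classification. For high q and low $q'$, (5) also gives
$$(1-\eta)\big(P(q)-P(q')\big)\le P_V(q)-P_V(q')\le(1+\eta)\big(P(q)-P(q')\big),$$
where only the second inequality requires $P(q)\le t/\eta$.

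A buyer purchases a high quantity exactly when she weakly prefers some high quantity to all low ones. This preference persists when the price differences shrink. Part (a) therefore follows from the second inequality and $(1-\eta)(1+\eta)\le1$. Part (b) follows from the first. $\square$

A *chain* is a sequence $(V_i)_{i\in J}$, with $V_i$ a view at i, such that:

- $V_i$ and $V_{i+1}$ agree on their common slots;
- every slot of $V_i$ above i belongs to $V_{i+1}$;
- every slot of $V_{i+1}$ that is at most i belongs to $V_i$.

If slot j appears in $V_i$, it therefore appears with the same tariff in every view between $V_i$ and $V_j$. So all views in a chain are restrictions of one assignment, and this assignment is a ladder. The *score* of the chain is
$$\Sigma=\sum_{i\in I}(t_i-t_{i-1})\Pr_{v\sim\mathcal D}[v\text{ passes }V_i].$$

**Lemma 3.** *If a chain has menu P and score $\Sigma$, then*
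$$(1-2\eta)\mathrm{Rev}(P)-\eta\ \le\ \Sigma\ \le\ (1-\eta)^{-2}\,\mathrm{Rev}\big((1-\eta)^2P\big).$$

*Proof.* By Lemma 2(a), a buyer who pays $\pi$ under P passes every $V_i$ with $\max\{\eta,\eta\pi\}\le t_i\le\pi$. The weights of these views telescope to at least
$$\pi/(1+\delta)-\max\{\eta,\eta\pi\}\ge(1-2\eta)\pi-\eta.$$
By Lemma 2(b), a buyer who pays $(1-\eta)^2\pi'$ under $(1-\eta)^2P$ passes only views with $t_i\le\pi'$. Their weights sum to at most $\pi'$. $\square$

It remains to show that small views suffice.

**Lemma 4.** *The ladder of Lemma 1 has a chain in which every view has at most $m=O(d\log^2d)$ slots.*

*Proof.* Set
$$\theta=\sqrt{\eta\log K},\qquad\Lambda=5\ln(1/\eta),\qquad B=8(1+\Lambda)\theta/\eta.$$
The *class* of slot j is $\lfloor(\ln p_j)/\theta\rfloor$. Mark both j and $j+1$ whenever their classes differ. Give each marked slot the radius $r_j=2w$. Give every other slot the radius $r_j=\min\{2w,B2^{\nu(j)}\}$, where $2^{\nu(j)}$ is the largest power of two dividing j, and $\nu(0)=\infty$. Let
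$$V_i=\{j\in J:|j-i|\le r_j\}.$$
These sets satisfy the chain conditions and the first view condition. Multiples of w have radius $2w$, which supplies the two distant slots required when $i\in I$.

We check (4). Let $j,j'$ be consecutive in $V_i$, with $g=j'-j\ge2$. No slot strictly between them is marked, so they have the same class. Hence $1-p_{j'}/p_j\le\theta$.

Let $n\in\{j,j'\}$ be the one nearer to i, and let $D=|n-i|$. Some slot strictly between j and $j'$ is divisible by a power of two that is at least $g/2$. That slot is absent from $V_i$, so $Bg/2<D+g$, and hence $g\le4D/B$. Put $x=D\ln(1+\delta)\le\Lambda$. Since $4x/B\le1$,
$$t_{j'}-t_j\le t_n(e^{4x/B}-1)\le\frac{8xt_n}B,\qquad|t_n-t_i|\ge t_n(1-e^{-x})\ge\frac{xt_n}{1+\Lambda}.$$
Thus $t_{j'}-t_j\le(\eta/\theta)|t_n-t_i|$, which proves (4).

We now bound $|V_i|$. Each value $\nu<\log w$ contributes $O(B)$ unmarked slots, and there are at most five multiples of w. This totals $O(B\log w)=O(d\log^2d)$.

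For the marked slots, consider the slots of J within distance $2w+1$ of i. By Lemma 1, apart from the first and last tariff, their per-unit fees lie within a factor $K\eta^{-O(1)}$ of one another. These fees are monotone, so the class changes $O(1+\log(K/\eta)/\theta)=O(d\log d)$ times. $\square$

### 2.3 The Dynamic Program

**Algorithm 1** Menu of at Most L TPTs

1. Create a node $(i,V,\ell)$ for each $i\in J$, each view V at i with at most m slots, and each $1\le\ell\le\min\{L,|J|\}$.
2. Give the node weight $(t_i-t_{i-1})\Pr[v\text{ passes }V]$ if $i\in I$, and weight zero otherwise.
3. Add an arc from $(i,V,\ell)$ to $(i+1,V',\ell')$ if $V,V'$ satisfy the chain conditions and $\ell'=\ell+\mathbf 1(\tau_i\ne\tau_{i+1})$.
4. Find a heaviest path from the first slot, with $\ell=1$, to the last slot.
5. Return $(1-\eta)^2P$, where P is the menu of this chain.

**Theorem 1.** *For every sample of N valuations and every L, Algorithm 1 returns a menu of at most L tariffs with revenue at least $(1-\varepsilon)\mathrm{OPT}_L$. For any fixed $\alpha>0$, it runs in time $2^{O(d\log^3d)}(NK)^{1+\alpha}$.*

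*Proof.* The paths correspond exactly to chains with views of size at most m and at most L distinct tariffs. By Lemmas 1, 3 and 4, for any $\mathcal D$ with values in $[0,H]$ the output has revenue at least
$$(1-\eta)^2\Big[(1-2\eta)\big((1-6\eta)\mathrm{OPT}_L-5\eta\big)-\eta\Big]\ge(1-10\eta)\mathrm{OPT}_L-6\eta.\tag{6}$$
For a nonzero sample, choose the unit of money so that the largest value is $H=N$. The tariff $(N,0)$ shows that $\mathrm{OPT}_L\ge1$. So (6) is at least $(1-16\eta)\mathrm{OPT}_L\ge(1-\varepsilon)\mathrm{OPT}_L$.

Each slot has at most
$$((4w+1)G+1)^m=(\log(NK)/\eta)^{O(m)}$$
views, and each weight takes $O(mNK)$ operations. The total time is therefore $NK(\log(NK)/\eta)^{O(m)}$. Apply the inequality $y^k\le(k/\alpha)^ke^{\alpha y}$ with $y=\ln(NK)$ and $k=O(m)$. The time is at most $(NK)^{1+\alpha}(m/\eta)^{O(m)}$, which is the stated bound. $\square$

## 3 Hardness

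We now show that at accuracy $\varepsilon$ a menu can be made to encode $\Omega(d)$ Boolean decisions, any of which may interact.

### 3.1 Encoding Sets by Menus

Consider a distribution over nonempty sets $T\subseteq[u]$, each labeled positive or negative. A set $S\subseteq[u]$ *agrees* with a positive T if it meets T, and with a negative T if it avoids T. Let $\mathrm{agr}(S)$ be the probability of agreement.

Fix $u\ge2$, $0<\zeta\le1/4$ and $K\ge(2u/\zeta)^3$. Define
$$h=\min\Big\{1,\frac{\lfloor\log K\rfloor}{5u}\Big\},\qquad\gamma=\frac{\zeta h}{4u},\qquad\mu=\frac1{\lceil8/\gamma\rceil},\qquad\phi_j=1+\frac{\zeta j}u.$$
Choose quantities $k_1=1$ and $k_{j+1}=k_j+g_j$ for $j<u$, where $g_1=1$ and $g_{j+1}=\lceil(1+h)g_j\rceil$. Then $g_j\le j(1+h)^j\le uK^{1/3}$, and so $K-k_u\ge2ug_{u-1}/\zeta$.

We construct a distribution of buyers. With probability $1-\mu$ the buyer is additive, with $v(q)=2q/K$. Otherwise draw a labeled T and put $x_j=\mathbf 1(j\in T)$.

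- A positive buyer has $v(k_j)=\phi_j+\gamma(x_j-2)$ and $v(K)=v(k_u)$.
- A negative buyer has $v(k_j)=\phi_j+\gamma(x_j-3/2)$ and $v(K)=2$.

The remaining values are interpolated linearly.

These valuations are nondecreasing and concave. Indeed, all $v(k_j)$ lie in $[1,1+\zeta]$, and successive differences lie between $(1-h/4)\zeta/u$ and $(1+h/4)\zeta/u$. The ratio of these bounds is at most $1+h\le g_{j+1}/g_j$. The final slope is at most $\zeta/(2ug_{u-1})$.

**Lemma 5.** *Let $C=2(1-\mu)+\mu\Pr[\text{negative}]$.*

*(a) For every S, some menu of $|S|+1$ tariffs earns at least $C+\mu\,\mathrm{agr}(S)$.*

*(b) Every menu P determines a set $S(P)$, not depending on the distribution of labeled sets, such that $\mathrm{Rev}(P)\le C+\mu(\mathrm{agr}(S(P))+\zeta)$.*

*Proof.* Under any menu, $v-P$ is convex between consecutive members of $k_1,\dots,k_u,K$. So every purchase is one of these quantities. Also, $P(q)/q$ is nonincreasing. So the additive buyer pays $P(K)$ if $P(K)\le2$, and pays nothing otherwise. Write $P(k_j)=\phi_j-\gamma y_j$. The utility at $k_j$ is
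$$\gamma(y_j+x_j-2)\ \text{ for a positive buyer},\qquad\gamma(y_j+x_j-3/2)\ \text{ for a negative buyer}.\tag{7}$$

(a) Let Q interpolate the points $(k_j,\phi_j-\gamma\mathbf 1(j\in S))$ and $(K,2)$. By the slope calculation above, Q is increasing and concave, and its segments have nonnegative intercepts. Offer the tariff $(2,0)$ and, for each $j\in S$, the line through the segment to the right of $k_j$.

The resulting schedule is at least Q, with equality at K and at $k_j$ for $j\in S$. In particular, every purchase costs at least 1. The additive buyer pays 2. By (7), a positive buyer purchases if T meets S. A negative buyer always purchases, and she pays 2 if T avoids S. Summing these payments proves (a).

(b) Let $S(P)=[u]$ if some $y_j\ge2$, and let $S(P)=\{j:y_j\ge1\}$ otherwise. If $P(K)\notin(2-\gamma/2,2]$, then
$$\mathrm{Rev}(P)\le(1-\mu)(2-\gamma/2)+2\mu\le2(1-\mu)\le C.$$
So assume $P(K)\in(2-\gamma/2,2]$. A positive buyer pays at most $1+\zeta$, and by (7) she pays nothing if T avoids $S(P)$.

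A negative buyer pays at most 2. If T meets $S(P)$, some $k_j$ gives her utility at least $\gamma/2$, which exceeds her utility at K. She then pays at most $1+\zeta$. Summing proves (b). $\square$

### 3.2 Lower Bounds on Run Time

Gap-3SAT asks to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than a $1-\xi$ fraction of the clauses. Gap-ETH asserts that, for some constant $\xi>0$, this is impossible in time $2^{o(n)}$ on formulas with n variables and $O(n)$ clauses [Dinur, 2016; Manurangsi and Raghavendra, 2017].

ETH implies the same statement with time $2^{O(n^{1-\beta})}$, for every $\beta>0$. This follows from sparsification [Impagliazzo et al., 2001] and PCPs of length $n\,\mathrm{polylog}\,n$ [Dinur, 2007].

**Theorem 2.** *Under Gap-ETH, the sample problem with L in the input has no $(1-\varepsilon)$-approximation in time $2^{o(d)}\mathrm{poly}(N,K)$. Under ETH, it has none in time $2^{O(d^{1-\beta})}\mathrm{poly}(N,K)$ for any $\beta>0$. For each fixed $a\in[0,1)$, both statements hold for nondecreasing concave valuations and $\log K=\varepsilon^{-a+o(1)}$.*

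*Proof.* Take a formula with n variables and $c=O(n)$ clauses of three literals each. Let $[u]$ be its $2n$ literals. Each clause gives a positive set. Each occurrence of a variable z gives two positive copies of $\{z,\bar z\}$ and the negative sets $\{z\}$ and $\{\bar z\}$. Use the uniform distribution on these $13c$ sets.

An occurrence of z yields three agreements if S contains exactly one of $z,\bar z$, and two otherwise. Changing S to contain exactly one of them thus gains one agreement per occurrence, and loses at most one clause per occurrence. Hence the maximum number of agreements is $9c$ plus the maximum number of satisfied clauses. The two cases of Gap-3SAT differ by at least $\xi/13$ in maximum agreement.

Apply Lemma 5 with
$$\zeta=\xi/26,\qquad L=u+1,\qquad K=\max\{u^4,2^{\lceil u^b\rceil}\},\qquad b=\frac{2a}{1+a}<1.$$
The buyer distribution is uniform on a sample of size $N=13c/\mu=\mathrm{poly}(u)$. The optimal revenues in the two cases are at most 2 and differ by at least $\mu\xi/26$. An approximation with $\varepsilon=\mu\xi/60$ therefore distinguishes them.

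Here $\varepsilon=\Theta((\log K)/u^2)$. So $d=\Theta(n)$ and $\log K=\varepsilon^{-a+o(1)}$, while $\mathrm{poly}(N,K)=2^{O(n^b+\log n)}$. Either run time would contradict the corresponding hypothesis. $\square$

**Theorem 3.** *Exact optimization is W[2]-hard in L, even for nondecreasing concave valuations. Under ETH it is impossible in time $F(L)(NK)^{o(L)}$ for any function F.*

*Proof.* Deciding whether an n-vertex graph has a dominating set of size k is W[2]-hard, and under ETH it has no $F(k)n^{o(k)}$ algorithm [Chen et al., 2006].

Make the n closed neighborhoods positive and the n singletons negative. The number of disagreements of S is $|S|$ plus the number of undominated vertices. Its minimum is the domination number.

Take $u=n$, $\zeta=1/(4n)$, $K=(8n^2)^3$ and $L=k+1$, so that $N=2n/\mu=\mathrm{poly}(n)$. By Lemma 5, $\mathrm{OPT}_L\ge C+\mu(1-k/(2n))$ exactly when the domination number is at most k. $\square$

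The square root depends on concavity. Without it, we obtain the following bounds for the ordered-items problem of Chawla et al. [2022].

**Corollary 1.** *Over all nondecreasing price schedules, sample revenue can be $(1-\varepsilon)$-approximated in time $(K/\varepsilon)^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\mathrm{poly}(N)$. Under Gap-ETH, time $2^{o(1/\varepsilon)}\mathrm{poly}(N,K)$ is impossible, even for nondecreasing valuations.*

*Proof.* Cap P at $2H$ and round $\max\{(1-\eta)P(q),\delta\}$ up to a power of $1+\delta$ for $q\ge1$. This gives (3), and hence the revenue bound of Lemma 1.

Slot j now stores the largest quantity affordable with budget $t_j$, and (1) is replaced by monotonicity of these quantities. A set of slots prices q at the least $t_j$ whose quantity is at least q, or at infinity if there is none. Replace the factor $1-p_{j'}/p_j$ in (4) by 1.

Then (5) still holds, because a view raises each price only to its next retained budget. Lemmas 2 and 3 follow from (5) as before. Lemma 4, with $\theta=1$ and no marks, gives $m=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. Each slot has $(K/\varepsilon)^{O(m)}$ views, which gives the upper bound.

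For the lower bound, use $k_j=j$, $K=u+1$ and $h=1$. Replace the additive buyer by one with value 2 for K units and zero for fewer. The proof of Lemma 5 applies, with Q itself as the schedule in part (a). The reduction of Theorem 2 now has $\varepsilon=\Theta(1/u)$. $\square$

## 4 Learning from Sales Data

A seller rarely observes entire valuations. In a *fixed experiment*, the seller chooses a list of menus in advance, possibly at random. Each menu is shown to a fresh buyer from $\mathcal D$, and only the quantity purchased is recorded. Values lie in $[0,1]$, and the goal is revenue at least $\mathrm{OPT}_L-\varepsilon$.

**Theorem 4.** *For every $\mathcal D$ and L, a fixed experiment on $2^{O(\sqrt d\log^3d)}$ buyers yields, with probability at least $0.99$, a menu of at most L tariffs with revenue at least $\mathrm{OPT}_L-\varepsilon$. The computation takes time $2^{O(d\log^3d)}$.*

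*Proof.* Take $H=1$, so that G, $|J|$, w and m are polynomial in d. Suppose all passing probabilities are estimated within $\eta$. Then every score is estimated within $\eta$, and by (6) Algorithm 1 loses at most $18\eta\le\varepsilon$. It remains to obtain these estimates.

Let each buyer rank tariffs by $\max_{q\ge1}(v(q)-\tau(q))$, breaking ties toward lower per-unit fees. Her largest optimal quantity under a tariff is nonincreasing in its per-unit fee. So under any menu she behaves as if only her top tariff were offered. If she purchases, her quantity identifies that tariff: it has the lowest per-unit fee among those cheapest at that quantity.

Fix a payment threshold $(1-\eta)t_i$. Let $E(\tau,A)$ be the event that, offered $\{\tau\}\cup A$, she ranks $\tau$ first and pays at least this threshold. The event is observable, and
$$\mathbf 1[E(\tau,A)]=\mathbf 1[E(\tau,\emptyset)]\prod_{\sigma\in A}\mathbf 1[\tau\succ\sigma].$$
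If M is the discounted menu of a view, its passing probability is $\sum_{\tau\in M}\Pr[E(\tau,M\setminus\{\tau\})]$.

The AND of at most m bits is approximated pointwise within $\eta/(2m)$ by a multilinear polynomial of degree $k=O(\sqrt{m\log(m/\eta)})$ [Buhrman et al., 1999]. By Möbius inversion, its coefficients $c_A$ have magnitude at most $2^{k+1}$. The passing probability is therefore within $\eta/2$ of
$$\sum_{\tau\in M}\ \sum_{A\subseteq M\setminus\{\tau\},\,|A|\le k}c_A\Pr[E(\tau,A)].$$
It suffices to estimate each probability in this sum within $\eta/(2(2m)^{k+1})$.

Show every menu of at most $k+1$ discounted grid tariffs to $2^{O(k\log d)}$ buyers. Hoeffding's inequality and a union bound give all the estimates simultaneously. There are $2^{O(k\log d)}$ such menus, and $k=O(\sqrt d\log^{3/2}d)$. $\square$

**Theorem 5.** *Let $\varepsilon$ be sufficiently small, $\varepsilon^{-3}\le K\le2^{1/\varepsilon}$, and $L\ge d$. A fixed experiment that achieves revenue $\mathrm{OPT}_L-\varepsilon$ with probability $2/3$ for every $\mathcal D$ needs $2^{\Omega(\sqrt d)}$ buyers. This holds for nondecreasing concave valuations, even if the tested and returned menus may have any length.*

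*Proof.* Approximating the OR of n bits within $1/3$ requires degree $\Omega(\sqrt n)$ [Nisan and Szegedy, 1994]. By linear programming duality [Bogdanov et al., 2016], there are distributions $\nu_0,\nu_1$ on subsets of $[n]$ with two properties. They have equal marginals on every $k=\Omega(\sqrt n)$ coordinates, and the probabilities $a_b=\nu_b(\emptyset)$ satisfy $a_1-a_0\ge1/3$. Averaging over permutations makes both distributions symmetric.

Use the construction of Section 3.1 with $\zeta=1/48$, $n=\lfloor cd\rfloor$ and $u=2n$. Since $d\le1/\varepsilon$, a sufficiently small constant c ensures that $K\ge(2u/\zeta)^3$ and $\mu>96\varepsilon$.

Draw a uniformly random n-element set $Z\subseteq[u]$, and put $\rho=1-(a_0+a_1)/2$. In world $b\in\{0,1\}$, the labeled set is:

- with probability $\rho/(1+\rho)$, a positive singleton chosen uniformly from Z;
- otherwise, the negative set $([u]\setminus Z)\cup T'$, where $T'\subseteq Z$ has law $\nu_b$.

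*No menu is good in both worlds.* Let $s=|S\cap Z|/n$. By symmetry, a nonempty $T'$ meets S with probability at least s. Hence
$$(1+\rho)\,\mathrm{agr}_b(S)\le\rho s+1-(1-a_b)s.$$
The right sides for $b=0,1$ sum to 2. On the other hand, $S=\emptyset$ attains 1 in world 0, and $S=Z$ attains $\rho+a_1\ge7/6$ in world 1.

By Lemma 5, the losses of any menu in the two worlds sum to at least $\mu(1/12-2\zeta)=\mu/24$. After we halve all values to fit $[0,1]$, one of the losses is at least $\mu/96>\varepsilon$.

*The data rarely distinguish the worlds.* Given Z, only the negative buyers differ between the worlds. For a tested menu, sort $[u]$ by decreasing $y_j$, breaking ties toward larger j. By (7), a negative buyer never chooses an index that comes after the first member of T in this order. So that member determines her purchase.

The order is independent of Z, so its first k entries all lie in Z with probability at most $2^{-k}$. Otherwise one of these entries lies outside Z and always belongs to T. The purchase then depends on fewer than k coordinates of $T'$, and has the same law in both worlds.

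With at most $2^k/4$ buyers, this holds for all tested menus with probability at least $3/4$. For a random world, the success probability is then at most $\frac14+\frac34\cdot\frac12<\frac23$. $\square$

## 5 Conclusions and Future Research

With nonnegative fees and no shared supply, approximate TPT menu design behaves like a Boolean problem on about $d=\sqrt{(\log K)/\varepsilon}$ variables, however long the menu is. This determines the run time, under Gap-ETH and up to logarithmic factors in the exponent. In the range of Theorem 5, it likewise determines the size of a fixed sales experiment.

Three questions remain. Can the factor $\log^3d$ be removed? Does the same exponent hold under a shared supply constraint, where discounting may destroy feasibility? Finally, how many buyers does an adaptive seller need? Theorem 4 gives an upper bound, but the instances of Theorem 5 become easy for a seller who first learns Z.

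## References

[Balcan and Beyhaghi, 2024] M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. *TMLR*, 2024. arXiv:2302.11700.

[Balcan et al., 2008] M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *JCSS*, 2008.

[Balcan et al., 2018] M.-F. Balcan, T. Sandholm, and E. Vitercik. A general theory of sample complexity for multi-item profit maximization. In *EC*, 2018.

[Balcan et al., 2020] M.-F. Balcan, S. Prasad, and T. Sandholm. Efficient algorithms for learning revenue-maximizing two-part tariffs. In *IJCAI*, 2020.

[Balcan et al., 2022] M.-F. Balcan, C. Seiler, and D. Sharma. Faster algorithms for learning to link, align sequences, and price two-part tariffs. arXiv preprint, 2022.

[Bogdanov et al., 2016] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

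[Buhrman et al., 1999] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[Chawla et al., 2022] S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos. Pricing ordered items. In *STOC*, 2022. arXiv:2106.04704.

[Chen et al., 2006] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *JCSS*, 2006.

[Chierichetti et al., 2024] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[Datar et al., 2002] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Computing*, 2002.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

[Dinur, 2016] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

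[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[Madarász and Prat, 2017] K. Madarász and A. Prat. Sellers with misspecified models. *Review of Economic Studies*, 2017.

[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[Nisan and Szegedy, 1994] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[Paes Leme et al., 2023] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Pricing query complexity of revenue maximization. In *SODA*, 2023.

[Rote, 1992] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

[Wilson, 1993] R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.
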